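# Regional exact controllability of Riemann–Liouville time fractional diffusion equations with one actuator

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when finitely many zone actuators can steer a Riemann–Liouville diffusion system of order $\alpha\in(0,1)$ exactly to every target in $L^2(\omega)$. With square integrable controls, this is possible on some region $\omega$ of positive measure if and only if $\alpha\le 1/2$. One actuator then suffices, on a compact nowhere dense region of almost full measure. For $\alpha=1/2$, the region and the actuator can be chosen so that the minimum energy is almost the squared norm of the target. Two sharp lower bounds restrict the region. If the final state must be an absolutely convergent integral, a porosity exponent gives the critical order of every compact region in dimension at most three. If the target need only be attained along a sequence of times, the possible regions for $\alpha\le1/2$ are those carrying no nonzero function of a critical smoothness class. Two examples illustrate the results.

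## 1. Introduction

Sub-diffusion is commonly modelled by time fractional diffusion equations (Metzler & Klafter, 2000). Such systems are usually driven by a few actuators of fixed shape, and the state often matters only on a part $\omega$ of the domain $\Omega$. This is the setting of regional controllability (El Jai et al., 1995).

Ge, Chen & Kou (2016) carried this theory over to Riemann–Liouville systems. They define regional exact and approximate controllability on any region of positive measure, and they construct minimum energy controls by the Hilbert uniqueness method (HUM). Their Section 4 asserts that approximate controllability allows every target in $L^2(\omega)$ to be reached exactly.

That assertion meets the classical obstruction of Triggiani (1977): a compact control map is never onto. For fractional systems, compactness is derived in Ge et al. (2015) from a pointwise bound on the control. With finitely many zone actuators it is automatic in the usual framework of $L^q$ controls with $\alpha q>1$ (Liu & Li, 2015). Further negative results, for the whole state, appear in Lü & Zuazua (2016) and arXiv:2612.17757. I know of no earlier example of exact controllability in $L^2(\omega)$ with finitely many zone actuators.

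This paper finds the range in which the obstruction can be overcome. The diffusion operator is smooth and symmetric with Dirichlet conditions, and the actuators lie in $L^2(\Omega)$.

- For $1<q<\infty$, exact controllability with $L^q$ controls is possible on some region if and only if $\alpha q\le1$. One actuator and a nonnegative control of arbitrarily small norm then suffice (Theorem 5).
- In dimension at most three, with absolute convergence required, a compact region has critical order $4/(q(4+\gamma(\omega)))$, where $\gamma(\omega)$ is a porosity exponent (Theorem 7).
- For $\alpha=1/2$ and $q=2$, there are a region and an actuator whose HUM operator is arbitrarily close to the identity (Theorem 8).
- For $\alpha\le1/2$ and $q=2$, we characterize the measurable regions on which finitely many actuators can satisfy the observability inequality of Ge et al. (2016, Proposition 5). The obstruction is a function of smoothness $1/\alpha-2$ carried by the region (Theorem 10).

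In particular, for zone actuators the conclusion asserted by Ge et al. (2016) fails whenever $\alpha>1/2$ or $\omega$ has an interior point, but it holds in the setting of Theorem 8. The idea of discarding a set of small measure to gain a property that fails globally goes back to Menshov's correction theorem. Sets that carry no Sobolev function are studied by Hewett & Moiola (2017).

Section 2 states the problem. Section 3 constructs the actuators and finds the critical order. Section 4 treats controls of finite energy, and Section 5 gives two examples.

## 2. Statement of the problem

Let $\Omega\subset\mathbf R^n$ be a bounded domain with smooth boundary, and let $Z=L^2(\Omega)$ be the real space with norm $\|\cdot\|$. Let $A=\nabla\cdot(\mathsf a\nabla)$ with Dirichlet conditions, where $\mathsf a$ is smooth, symmetric and positive definite on $\overline\Omega$. Put $L=-A$, with eigenvalues $0<\lambda_1\le\lambda_2\le\cdots$ and orthonormal eigenfunctions $\xi_j$. Consider
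$$
{}_0D_t^\alpha z=Az+Bu,\qquad Bu=\sum_{i=1}^p g_iu_i,\qquad \lim_{t\to0^+}{}_0I_t^{1-\alpha}z=z_0, \tag{1}
$$
on $[0,b]$, with $0<\alpha<1$ and $g_i\in Z$.

The free evolution only shifts the target, so we take $z_0=0$. Controls are extended by zero to $t<0$. The mild solution is (Ge et al., 2016)
$$
z(t,u)=\int_0^bS(\tau)Bu(t-\tau)\,d\tau,\qquad S(\tau)=\tau^{\alpha-1}K(\tau),\qquad K(\tau)=E(\tau^\alpha L), \tag{2}
$$
where $E(x)=E_{\alpha,\alpha}(-x)$. For integrable $u$, this integral converges absolutely for almost every $t$. The moment formula for the M-Wright function (Mainardi et al., 2010) gives
$$
E(x)=\int_0^\infty e^{-x\theta}d\mu(\theta),\qquad \int_0^\infty\theta^\nu d\mu(\theta)<\infty\quad(\nu>-2), \tag{3}
$$
where $\mu$ is a positive measure of mass $1/\Gamma(\alpha)\le1$.

A *region* is a measurable set $\omega\subset\Omega$ of positive measure. We regard $L^2(\omega)$ as a subspace of $Z$, with orthogonal projection $p_\omega$.

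**Lemma 1.** (a) $K$ is strongly continuous on $[0,b]$, $K(0)=I/\Gamma(\alpha)$, and $\|K(\tau)\|\le1/\Gamma(\alpha)$. For $\tau>0$, $K(\tau)$ is compact and
$$
\|L^\nu K(\tau)\|\le C\tau^{-\alpha\nu}\quad(\nu=\tfrac12,1),\qquad \|K(\tau)g-K(0)g\|\le C\tau^\alpha\|Lg\|\quad(g\in D(L)).
$$
(b) If $\omega$ is compact and $g\in C_c^\infty(\Omega\setminus\omega)$, then $p_\omega S(\cdot)g$ is bounded on $(0,b)$.

**Proof.** By (3), $E$ is decreasing, $E(x)\le C/x$, and each derivative of $E$ is bounded. The spectral theorem gives (a). By Taylor's formula, $K(\tau)g$ is a combination of $g,\dots,L^{N-1}g$ plus $O(\tau^{\alpha N})$. These functions vanish on $\omega$, so taking $\alpha N\ge1$ gives (b). ∎

When $\alpha q\le1$, an $L^q$ control need not produce a continuous state, so the final value has to be defined.

**Definition 2.** Let $1<q<\infty$, $u\in L^q(0,b;\mathbf R^p)$ and $z_b\in L^2(\omega)$.

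(i) The control $u$ *steers* (1) to $z_b$ on $\omega$ if $p_\omega z(\cdot,u)$ agrees a.e. with a function in $C([0,b];L^2(\omega))$ whose value at $b$ is $z_b$.

(ii) It does so *absolutely* if, in addition, $z_b=\sum_i\int_0^bp_\omega S(\tau)g_i\,u_i(b-\tau)\,d\tau$, each term being a Bochner integral.

(iii) It does so *sequentially* if $p_\omega z(t_k,u)\to z_b$ for some times $t_k\uparrow b$ at which (2) converges absolutely.

The system is *regionally exactly controllable* on $\omega$ in one of these senses if every $z_b$ is reached in that sense.

**Remark 3.** We have (ii) ⇒ (i) ⇒ (iii). For $\alpha q>1$, all three mean $p_\omega z(b,u)=z_b$. No condition is imposed on the state outside $\omega$.

## 3. Actuators for regional exact controllability

The construction stores infinitely many shapes in one actuator and selects them by controls acting on different time scales.

A *pulse* is a bounded, nonnegative, nonincreasing function $v$ on $(0,b)$. Write
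$$
T(g,v)=\int_0^bp_\omega S(\tau)g\,v(\tau)\,d\tau,\qquad V(g,v)=\int_0^b\|p_\omega S(\tau)g\|\,v(\tau)\,d\tau .
$$

**Lemma 4.** Let $\omega$ be a compact region. Suppose that there are $\kappa,C_0>0$ with the following property. For every unit $e\in L^2(\omega)$ and every $\eta>0$, there are $g\in C_c^\infty(\Omega\setminus\omega)$ and a pulse $v$ vanishing for $\tau>\eta$ such that
$$
\|g\|\le\eta,\qquad\|v\|_q\le\eta,\qquad V(g,v)\le C_0,\qquad (T(g,v),e)\ge\kappa. \tag{4}
$$
Then there is one actuator $g\in Z$, vanishing on $\omega$, with which every target is reached absolutely. The control can be taken nonnegative, nondecreasing, locally bounded on $[0,b)$, and of arbitrarily small $L^q$ norm.

**Proof.** Let $(e_k)$ be dense in the unit sphere of $L^2(\omega)$. Choose $(g_k,v_k)$ successively from (4), with $e=e_k$ and $\eta\le2^{-k}$ so small that
$$
\sum_{j<k}V(g_j,v_k)\le2^{-k},\qquad V(g_k,v_j)\le2^{-k}\quad(j<k).
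$$
This is possible because $V(g_j,v_k)\le C_j\|v_k\|_1$ by Lemma 1(b), while $V(g_k,v_j)\le C\|g_k\|\|v_j\|_\infty$.

Put $g=\sum g_k$, $w_k=T(g,v_k)$ and $C_1=C_0+1$. Since $\sum_{j\ne k}V(g_j,v_k)\le2^{1-k}$,
$$
\|w_k\|\le V(g,v_k)\le C_1,\qquad (w_k,e_k)\ge\kappa-2^{1-k}.
$$
Hence, for each nonzero $y\in L^2(\omega)$, there are arbitrarily large $k$ with $(w_k,y)\ge\kappa\|y\|/2$. For $a=\kappa\|y\|/(2C_1^2)$ we then have
$$
\|y-aw_k\|^2\le\bigl(1-\kappa^2/(4C_1^2)\bigr)\|y\|^2 .
$$
Start from $y=z_b$ and iterate, using increasing indices beyond a prescribed $k_0$. This gives
$$
z_b=\sum_{k\ge k_0}a_kw_k,\qquad a_k\ge0,\qquad\sum a_k\le C\|z_b\|,
$$
with $C$ independent of $k_0$.

Let $v=\sum a_kv_k$ and $u(t)=v(b-t)$. The sum is locally finite on $(0,b)$. Moreover $\|u\|_q\le C2^{-k_0}\|z_b\|$, $V(g,v)<\infty$ and $T(g,v)=z_b$.

Finally, $u$ is nondecreasing, so it is continuous a.e. and $0\le u(t-\tau)\le v(\tau)$ for $t\le b$. By dominated convergence, $p_\omega z(\cdot,u)$ is continuous on $[0,b]$. ∎

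A *$\zeta$-comb* is a smooth, nonnegative, 1-periodic function $\chi$ of mean one such that, for every $N\ge1$, the support of $\chi_N(x)=\chi(Nx_1)$ meets $\Omega$ in measure less than $\zeta$. Since $\Omega$ is bounded, such a function exists for every $\zeta>0$. Note that $e\chi_N\rightharpoonup e$ for each $e\in Z$.

**Theorem 5.** Let $1<q<\infty$.

(i) If $\alpha q>1$, no finite family of actuators gives regional exact controllability on any region.

(ii) If $\alpha q\le1$, then for every $\varepsilon>0$ the conclusion of Lemma 4 holds on a compact region with $|\Omega\setminus\omega|<\varepsilon$.

**Proof.** (i) Here $S(\cdot)g_i\in L^{q'}(0,b;Z)$, where $q'=q/(q-1)$. Approximation by simple functions shows that $u\mapsto z(b,u)$ is compact. Its projection cannot be onto the infinite dimensional space $L^2(\omega)$.

(ii) Fix a unit $e\in C_c^\infty(\Omega)$ and $\eta,\zeta\in(0,1)$. Let $\chi$ be a $\zeta$-comb and put $c=\eta/\max\chi$. Choose $\tau_0\le\min(\eta,b)$ such that $\|\Gamma(\alpha)K(\tau)e-e\|\le\eta/2$ on $[0,\tau_0]$. Set
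$$
v_M=\min\{M,\tau^{(\alpha-1)/(q-1)}\}\,1_{(0,\tau_0)},\qquad I_M=\int_0^b\tau^{\alpha-1}v_M\,d\tau .
$$
Then $\|v_M\|_q^q\le I_M$, and $I_M\to\infty$ because $\alpha q\le1$. For large $M$, the pulse $v=\Gamma(\alpha)v_M/(cI_M)$ therefore has $\|v\|_q\le\eta$. It also satisfies
$$
\int_0^b\|S(\tau)ce\|\,v\,d\tau\le1,\qquad\Bigl\|\int_0^bS(\tau)ce\,v\,d\tau-e\Bigr\|\le\eta/2 .
$$
By compactness of $K(\tau)$ and dominated convergence, $\int_0^b\|S(\tau)(e\chi_N-e)\|v\,d\tau\to0$. For large $N$, the function $g=ce\chi_N$ thus satisfies
$$
|\operatorname{supp}g|<\zeta,\quad\|g\|\le\eta,\quad\int_0^b\|S(\tau)g\|v\,d\tau\le2,\quad\Bigl\|\int_0^bS(\tau)g\,v\,d\tau-e\Bigr\|\le\eta .
$$

We may assume $\varepsilon<\min(1,|\Omega|)$. Apply this construction to a sequence $e_j\in C_c^\infty(\Omega)$, $j\ge1$, dense in the unit sphere of $Z$, with $\eta=2^{-j}$ and $\zeta=\varepsilon2^{-j-1}$. Choose a compact $\omega\subset\Omega$ that avoids all the resulting supports and has $|\Omega\setminus\omega|<\varepsilon$. Then (4) holds with $\kappa=1/2$ and $C_0=2$. ∎

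We next ask how many holes the region needs.

**Definition 6.** For a compact region $\omega$ and $\gamma,r>0$, let
$$
\omega_r^\gamma=\{x\in\omega:\ |B(x,r)\setminus\omega|\ge r^{n+\gamma}\}.
$$
The region is *$\gamma$-porous* if there is $\kappa>0$ such that
$$
\limsup_{r\to0}\int_{\omega_r^\gamma}f^2\ge\kappa\|f\|^2\qquad\text{for all }f\in L^2(\omega).
$$
Let $\gamma(\omega)\in[0,\infty]$ be the infimum of such $\gamma$.

**Theorem 7.** Let $n\le3$, $\alpha q\le1$ and $s=2/(\alpha q)-2$. Let $\omega$ be a compact region.

(i) If $\gamma(\omega)<2s$, the conclusion of Lemma 4 holds on $\omega$.

(ii) If $\gamma(\omega)>2s$, no finite family of actuators reaches every target absolutely.

Thus the critical order for absolute steering is $\alpha_c=4/(q(4+\gamma(\omega)))$.

**Proof.** (i) Choose $\gamma<2s$ for which $\omega$ is $\gamma$-porous, and fix a unit $e\in L^2(\omega)$. Let $r\to0$ along a sequence on which $h=e1_{\omega_r^\gamma}$ satisfies $\|h\|^2\ge\kappa/2$. We move $h$ into the holes by setting
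$$
G(x')=\int_{\omega_r^\gamma}h(x)\frac{1_{Y_x}(x')}{|Y_x|}\,dx,\qquad Y_x=B(x,r)\setminus\omega .
$$
Then $G\in L^2(\Omega\setminus\omega)$. The kernel has integral one in $x'$ and at most $Cr^{-\gamma}$ in $x$. Schur's test gives $\|G\|\le Cr^{-\gamma/2}$.

Since $n\le3$, the Poincaré and Sobolev inequalities give, for $\varphi\in D(L)$,
$$
\bigl(\operatorname{osc}_{B(x,r)}\varphi\bigr)^2\le Cr^{-n}\int_{B(x,r)}\bigl(r^2|\nabla\varphi|^2+r^4|\nabla^2\varphi|^2\bigr).
$$
Integrating in $x$ and using elliptic regularity, we obtain
$$
|(G-h,\varphi)|\le\int_\omega|h(x)|\operatorname{osc}_{B(x,r)}\varphi\,dx\le C\bigl(r\|L^{1/2}\varphi\|+r^2\|L\varphi\|\bigr).
$$
By duality and Lemma 1(a),
$$
\|E(yL)(G-h)\|\le C\min\{r^{-\gamma/2},\ ry^{-1/2}+r^2y^{-1}\}. \tag{5}
$$

Fix $\sigma\in(0,1)$ with $(1-\sigma)s>\gamma/2+\sigma$. Put
$$
\delta=r^{1-\sigma},\quad c=r^{\gamma/2+\sigma},\quad g=cG,\quad v=\alpha\Gamma(\alpha)c^{-1}\delta^{-2}\,1_{(0,\delta^{2/\alpha})}.
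$$
Then $\|g\|\le Cr^\sigma\to0$ and $\|v\|_q=C\delta^s/c\to0$. Substitute $y=\tau^\alpha$ and use (5), splitting the integral at $y=r^{2+\gamma/2}$. This gives
$$
V(g-ch,v)\le C\delta^{-2}\bigl(r\delta+r^2\log(1/r)\bigr)\to0 .
$$
On the other hand, $V(ch,v)\le1$ and
$$
(T(ch,v),e)=\Gamma(\alpha)\delta^{-2}\int_0^{\delta^2}(h,E(yL)e)\,dy=\|h\|^2+o(1).
$$
For fixed $v$, both $T$ and $V$ are continuous in $g\in Z$. We may therefore replace $g$ by a nearby element of $C_c^\infty(\Omega\setminus\omega)$. This proves (4), with constants $\kappa/4$ and $2$.

(ii) Suppose that every target is reached absolutely. We show that $\omega$ is $\gamma$-porous for every $\gamma>2s$.

Choose $\sigma\in(0,1)$ with $2s':=(1-\sigma)(n+\gamma)-n>2s$. For small $\tau$, put $\delta=\tau^{\alpha/2}$, $r=\delta^{1-\sigma}$ and $\omega(\tau)=\omega_r^\gamma$.

The Dirichlet heat kernel is symmetric and nonnegative, has mass at most one, and is bounded by $Ct^{-n/2}e^{-|x-x'|^2/(Ct)}$ (Davies, 1989). By (3) and $n\le3$, the kernel $k_\tau$ of $K(\tau)$ is symmetric and nonnegative, has mass at most one, and satisfies
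$$
k_\tau\le C\delta^{-n},\qquad\int_{|x-x'|>r}k_\tau(x,x')\,dx'\le C_N(\delta/r)^{2N}\quad\text{for every }N .
$$
Hence $\int_{\Omega\setminus\omega}k_\tau(x,x')\,dx'\le C\delta^{2s'}$ for $x\in\omega\setminus\omega(\tau)$. The Cauchy–Schwarz inequality now gives
$$
\|1_{\omega\setminus\omega(\tau)}S(\tau)g\|\le C\tau^{\alpha-1+\alpha s'/2}\|g\|\qquad\text{if }p_\omega g=0. \tag{6}
$$
The right side belongs to $L^{q'}$ near zero, because $s'>s$.

The functions $v$ for which
$$
\|v\|_q+\sum_i\int_0^b\|p_\omega S(\tau)g_i\|\,|v_i|\,d\tau<\infty
$$
form a Banach space under this norm. The bounded map $v\mapsto\int_0^bp_\omega S(\tau)Bv\,d\tau$ is onto. By the open mapping theorem, every unit vector has a preimage of norm at most some constant $M$.

Fix a unit $f\in L^2(\omega)$. Let $v^N$ be such a preimage of $f_N=f\operatorname{sign}\sin(Nx_1)$, so that
$$
1=\sum_i\int_0^b(S(\tau)g_i,f_N)\,v_i^N\,d\tau. \tag{7}
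$$
The sets $\{K(\tau)g_i:0\le\tau\le b\}$ are compact and $f_N\rightharpoonup0$. Therefore $\varrho_N=\max_{i,\tau}|(K(\tau)g_i,f_N)|\to0$.

Fix a small $\tau_0$. The integrals over $(\tau_0,b)$ in (7) are $O(\varrho_N)$. If $p_\omega g_i\ne0$, then $\|p_\omega K(\tau)g_i\|$ is bounded below on $(0,\tau_0)$, so the rest of that integral is also $O(\varrho_N)$. For the other indices, split $f_N$ between $\omega(\tau)$ and its complement, and use (6) and $|f_N|=|f|$. Letting $N\to\infty$ gives
$$
1\le M\sup_{\tau<\tau_0}\|1_{\omega(\tau)}f\|+CM\|\tau^{\alpha-1+\alpha s'/2}\|_{L^{q'}(0,\tau_0)} .
$$
Letting $\tau_0\to0$ proves $\gamma$-porosity with $\kappa=M^{-2}$. ∎

## 4. Regional target control with finite energy

From now on $q=2$, and the energy of a control is $J(u)=\|u\|_2^2$. For $f\in L^2(\omega)$, put
$$
\mathcal Of(\tau)=\bigl((S(\tau)g_i,f)\bigr)_{1\le i\le p}.
$$
Up to time reversal, this is $H^*p_\omega^*f$ in the notation of Ge et al. (2016). Their observability inequality is
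$$
\|f\|\le C\|\mathcal Of\|_{L^2(0,b)}\qquad(f\in L^2(\omega)), \tag{8}
$$
where we allow the right side to be infinite.

At order $1/2$, HUM can be made to work for all targets.

**Theorem 8.** Let $\alpha=1/2$ and $0<\varepsilon<\min(1,|\Omega|)$. There are a compact region with $|\Omega\setminus\omega|<\varepsilon$ and one actuator, vanishing on $\omega$, such that
$$
(1-\varepsilon)\|f\|\le\|\mathcal Of\|_{L^2(0,b)}\le(1+\varepsilon)\|f\|\qquad(f\in L^2(\omega)). \tag{9}
$$
Every $u\in L^2(0,b)$ then gives a state that is continuous in $L^2(\omega)$. For each target $z_b$, the control
$$
u^*(t)=\bigl(\mathcal O(\mathcal O^*\mathcal O)^{-1}z_b\bigr)(b-t)
$$
steers (1) to $z_b$ with minimum energy, and
$$
(1+\varepsilon)^{-2}\|z_b\|^2\le J(u^*)\le(1-\varepsilon)^{-2}\|z_b\|^2 .
$$

**Proof.** Take an orthonormal basis $(e_k)_{k\ge1}$ of $Z$ contained in $C_c^\infty(\Omega)$, and put $\tau_0=b$. Given $\tau_{k-1}$, take an $\varepsilon2^{-k-1}$-comb $\chi$ and a large $N$, and set
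$$
\tau_k=N^{-4},\quad c=\Bigl(\frac{\pi}{\log(\tau_{k-1}/\tau_k)}\Bigr)^{1/2},\quad g_k=ce_k\chi_N,\quad v_k=\frac{c\,1_{(\tau_k,\tau_{k-1})}}{\sqrt{\pi\tau}} .
$$
The $v_k$ are orthonormal in $L^2(0,b)$.

In the following estimates, $C$ does not depend on $N$. We have $\|Lg_k\|\le CcN^2$. Integration by parts against a periodic primitive of $\chi-1$ gives $\|L^{-1/2}(e_k\chi_N-e_k)\|\le C/N$.

Let $R_k(\tau)$ be the restriction of $S(\tau)g_k-v_k(\tau)e_k$ to $\Omega\setminus\operatorname{supp}g_k$. Since $\Gamma(1/2)=\sqrt\pi$, Lemma 1(a) yields
$$
\|R_k(\tau)\|\le Cc\begin{cases}N^2,&0<\tau<\tau_k,\\ N^{-1}\tau^{-3/4}+1,&\tau_k<\tau<\tau_{k-1},\\ 1,&\tau_{k-1}<\tau<b.\end{cases}
$$
Thus the $L^2$ norm of $R_k$ in space and time is at most $Cc$, and also $\|g_k\|\le Cc$. Since $c\to0$ as $N\to\infty$, we can make both at most $\varepsilon2^{-k}$.

Put $g=\sum g_k$. Choose a compact $\omega$ that avoids all the supports and has $|\Omega\setminus\omega|<\varepsilon$. For $f\in L^2(\omega)$,
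$$
\Bigl\|\mathcal Of-\sum_k(f,e_k)v_k\Bigr\|_{L^2(0,b)}\le\varepsilon\|f\|,
$$
and Parseval's identity gives (9).

By (2), $p_\omega z(t,u)=\mathcal O^*[u(t-\cdot)]$ for almost every $t$. The right side is continuous in $t$, because translations are continuous in $L^2$. By (9), $\mathcal O^*\mathcal O$ is invertible, and the solution of $\mathcal O^*v=z_b$ of least norm is $\mathcal O(\mathcal O^*\mathcal O)^{-1}z_b$. Its energy is $((\mathcal O^*\mathcal O)^{-1}z_b,z_b)$, which gives the stated bounds. ∎

We now determine the regions on which (8) is possible. Let $\alpha\le1/2$, and put
$$
\beta=\frac1{2\alpha}-1\ge0,\qquad m=\lfloor\beta\rfloor .
$$
Let $\Pi_\Lambda$ be the projection on the eigenspaces with $\lambda_j>\Lambda$. Define
$$
[f]_\Lambda=\begin{cases}\Lambda^\beta\|\Pi_\Lambda f\|,&\beta>m,\\ (\log\Lambda)^{1/2}\|L^m\Pi_\Lambda f\|,&\beta=m,\end{cases}\qquad X_\alpha=\Bigl\{f\in Z:\sup_{\Lambda\ge2}[f]_\Lambda<\infty\Bigr\}.
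$$
For $\beta>m$, this is the spectral form of the Nikolskii space $B^{1/\alpha-2}_{2,\infty}$. In both cases $X_\alpha\subset D(L^m)$.

Let $\|\cdot\|_*$ be the norm of $L^2((0,b^\alpha),dy/y)$. The substitution $y=\tau^\alpha$ gives
$$
\alpha\|\mathcal Of\|_{L^2(0,b)}^2=\sum_i\|y^{-\beta}(E(yL)f,g_i)\|_*^2. \tag{10}
$$
Let $\rho$ be $(-1)^{m+1}$ times the Taylor remainder of $E$ at zero after degree $m$. By (3), $(-1)^{m+1}E^{(m+1)}$ is positive, bounded and integrable, and $x^jE^{(m+1+j)}(x)$ is bounded for every $j\ge0$. Consequently
$$
\rho(x)\asymp\min(x^{m+1},x^m),\qquad|(x\partial_x)^d\rho(x)|\le C_dx^{m+1}\qquad(x>0). \tag{11}
$$

**Lemma 9.** If $L^2(\omega)$ contains a nonzero $f_0\in X_\alpha$, then (8) fails for every finite family of actuators.

**Proof.** Fix $\psi_0\in C_c^\infty(\Omega)$ with $\psi_0f_0\ne0$, and a nonzero $\psi_1\in C_c^\infty(0,1)$. For large $R$, consider
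$$
f=\phi f_0,\qquad\phi(x)=\psi_0(x)\sum_j\epsilon_j\psi_1(Rx_1-j),\qquad|\epsilon_j|\le1 .
$$
Only finitely many terms are nonzero. Below, constants do not depend on $R$ or on the $\epsilon_j$.

*Step 1. There is $\ell$ such that $[f]_\Lambda\le C$ for all $\Lambda\ge R^\ell$.* The function $\phi$ is uniformly bounded. Leibniz's rule and elliptic regularity give, for integers $k\ge1$ and $h\in D(L^k)$,
$$
\|L^k(\phi h)\|\le C\bigl(\|L^kh\|+R^{2k}\|L^{k-1/2}h\|\bigr). \tag{12}
$$

Suppose first that $\beta>m$. Take $k=m+1$ and $h=(I-\Pi_\Lambda)f_0$. Dyadic summation gives $\|L^kh\|\le C\Lambda^{k-\beta}$. Interpolation then gives $\|L^{k-1/2}h\|\le C\Lambda^{(k-\beta)(1-1/(2k))}$. For large $\ell$, (12) yields $\|\Pi_\Lambda(\phi h)\|\le C\Lambda^{-\beta}$. Also $\|\phi(f_0-h)\|\le C\Lambda^{-\beta}$.

If $\beta=m$, take $h=(I-\Pi_{\sqrt\Lambda})f_0$. Then (12), or the bound on $\phi$ when $m=0$, gives
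$$
\|L^m\Pi_\Lambda(\phi h)\|\le CR^{2m+2}\Lambda^{-1/2},\qquad\|L^m(\phi(f_0-h))\|\le C\frac{1+R^{2m}\Lambda^{-1/4}}{(\log\Lambda)^{1/2}} .
$$
The claim follows in both cases. In particular $f\in D(L^m)$.

*Step 2. Choice of the coefficients.* Let $\Lambda\in[R^\ell,2R^\ell)$ be a power of two, and fix an integer $d>2\ell(m+1)$. Partition $[\log\lambda_1,\log\Lambda]$ into $O(R^{1/2}\log R)$ intervals $I$ of length at most $R^{-1/2}$. For every $i$ and $I$, impose
$$
(L^kf,g_i)=0\quad(0\le k\le m),\qquad\sum_{\log\lambda_j\in I}(f,\xi_j)(g_i,\xi_j)(\log\lambda_j)^k=0\quad(0\le k<d). \tag{13}
$$
These are $O(R^{1/2}\log R)$ homogeneous linear conditions on the coefficients.

Choose an extreme point of the resulting section of the cube $|\epsilon_j|\le1$. All but $O(R^{1/2}\log R)$ of its coordinates equal $\pm1$. The exceptional slabs meet $\Omega$ in measure $o(1)$, so
$$
\|f\|^2\to\|\psi_1\|_{L^2(0,1)}^2\|\psi_0f_0\|^2>0 .
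$$

*Step 3. The observation tends to zero.* By the first conditions in (13), we may replace $E$ by $\rho$ in (10). We treat the spectral parts below and above $\Lambda$ separately.

For $t\le\log\Lambda$, (11) shows that the $d$-th derivative of $t\mapsto y^{-\beta}\rho(e^ty)$ has $*$-norm at most $C\Lambda^{m+1}$. Expand this map on each interval $I$. The second conditions in (13) remove the Taylor polynomials. The low part therefore has $*$-norm $O(\Lambda^{m+1}R^{-d/2})=o(1)$.

For the high part, let $\Delta_l$ be the spectral projection for $(2^l,2^{l+1}]$. Put $a_l=2^{l\beta}\|\Delta_l\Pi_\Lambda f\|$ and $d_l=\|\Delta_l\Pi_\Lambda g_i\|$. For $2^{-k-1}<y\le2^{-k}$, (11) bounds the high part by
$$
C\sum_la_ld_l\min\{2^{(l-k)(m+1-\beta)},\,2^{-(l-k)(\beta-m)}\}. \tag{14}
$$
We need the $\ell^2$ norm of (14) in $k$. The finitely many indices $k\le0$ are controlled by $k=1$. By Step 1, $a_l\le C$.

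If $\beta>m$, Young's inequality bounds this norm by $C\|(d_l)\|_{\ell^2}$. If $\beta=m$, the same argument handles the terms with $l<k$. For the remaining terms, Step 1 gives $\sum_{l\ge k}a_l^2\le C/k$, and hence $\sum_{l\ge k}l^{1/2}a_l^2\le Ck^{-1/2}$. By Cauchy–Schwarz,
$$
\sum_{k\ge1}\Bigl(\sum_{l\ge k}a_ld_l\Bigr)^2\le C\sum_{k\ge1}k^{-1/2}\sum_{l\ge k}l^{-1/2}d_l^2\le C\sum_ld_l^2 .
$$
In both cases the high part has $*$-norm at most $C\|\Pi_\Lambda g_i\|=o(1)$.

Thus $\|\mathcal Of\|_{L^2(0,b)}\to0$, while $\|f\|$ stays bounded below. ∎

**Theorem 10.** Let $\alpha\le1/2$, $q=2$, and let $\omega$ be any region. The following are equivalent.

1. Some finite family of actuators reaches every target sequentially.
2. Some finite family of actuators satisfies (8).
3. $X_\alpha\cap L^2(\omega)=\{0\}$.
4. Each single actuator in a dense $G_\delta$ subset of $Z$ reaches every target sequentially, with arbitrarily small energy.

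**Proof.** (1 ⇒ 2) Suppose that $u$ reaches $z_b$ sequentially and that $\mathcal Of\in L^2$. Passing to the limit in (2) gives
$$
(z_b,f)=\int_0^b\mathcal Of(\tau)\cdot u(b-\tau)\,d\tau .
$$
So the set $\{f:\|\mathcal Of\|_{L^2}\le1\}$ is weakly bounded, and therefore bounded. This is (8).

(2 ⇒ 3) is Lemma 9, and (4 ⇒ 1) is immediate.

(3 ⇒ 4) Write $\mathcal O_g$ for the observation associated with the single actuator $g$. For a closed ball $\mathcal K\subset L^2(\omega)$ not containing zero, let
$$
F_{\mathcal K}=\{g\in Z:\ \|\mathcal O_gf\|_{L^2}\le1\text{ for some }f\in\mathcal K\}.
$$
This set is closed, by weak compactness of $\mathcal K$ and Fatou's lemma. We show that it has empty interior.

For a weight $w\ge0$ with $\|w\|_*\le1$, put
$$
U_w(\lambda)=\int_0^{b^\alpha}y^{-\beta}\rho(y\lambda)\,w(y)\,\frac{dy}y .
$$
By (11), $0\le U_w(\lambda)\le C\lambda^{m+1}$.

Let $g$ be a finite combination of eigenfunctions with $\|\mathcal O_gf\|_{L^2}\le1$. By (10), the Taylor polynomial of degree $m$ of $(E(yL)g,f)$ at $y=0$ must vanish. Hence
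$$
|(U_w(L)g,f)|\le1\qquad\text{for every such weight }w. \tag{15}
$$

For large $\Lambda$, let $w$ be the normalized indicator of $(\Lambda^{-1},2\Lambda^{-1})$ if $\beta>m$, and of $(\Lambda^{-1},\Lambda^{-1/2})$ if $\beta=m$. The lower bound in (11) gives $\|U_w(L)f\|\ge c[f]_\Lambda$, where both sides may be infinite. By condition 3,
$$
\sup_w\|U_w(L)f\|=\infty\qquad\text{for every }f\in\mathcal K. \tag{16}
$$

Let $\mathcal A$ be the set of finitely supported sequences $a$ with $0\le a_j\le U_w(\lambda_j)^2$ for some weight $w$. This set is convex. Indeed, for $w=(tw_1^2+(1-t)w_2^2)^{1/2}$, Minkowski's inequality gives $U_w^2\ge tU_{w_1}^2+(1-t)U_{w_2}^2$.

The function $\Phi(a,f)=\sum_ja_j(f,\xi_j)^2$ is linear in $a$. It is convex and weakly continuous in $f$ on the weakly compact convex set $\mathcal K$. Under these hypotheses, the minimax theorem (Fan, 1953) states that $\sup_a\min_f\Phi=\min_f\sup_a\Phi$. By (16), this value is infinite.

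Given $M$, choose $a\in\mathcal A$, with associated weight $w$, such that $\Phi(a,\cdot)\ge M^2$ on $\mathcal K$. The vectors $(\sqrt{a_j}(f,\xi_j))_j$ with $f\in\mathcal K$ form a finite dimensional compact convex set at distance at least $M$ from zero. Hence some unit vector $(\nu_j)$ satisfies $\sum_j\nu_j\sqrt{a_j}(f,\xi_j)\ge M$ on $\mathcal K$. Put
$$
h=\sum_{a_j>0}\nu_j\sqrt{a_j}\,U_w(\lambda_j)^{-1}\xi_j .
$$
Then $\|h\|\le1$ and $(U_w(L)h,f)\ge M$ on $\mathcal K$.

Now fix $\eta>0$ and a finite combination $g^0$ of eigenfunctions. The numbers $(U_w(L)g^0,f)$ are bounded uniformly in $w$ and $f\in\mathcal K$. For large $M$, the actuator $g^0+\eta h$ therefore violates (15) for every $f\in\mathcal K$, so it lies outside $F_{\mathcal K}$. Thus $F_{\mathcal K}$ has empty interior.

Countably many balls $\mathcal K$ cover $L^2(\omega)\setminus\{0\}$. By Baire's theorem and scaling of $f$, there is a dense $G_\delta$ set of $g$ for which $\mathcal O_gf\notin L^2(0,b)$ for every nonzero $f\in L^2(\omega)$. Since $\mathcal O_gf$ is bounded away from $\tau=0$, its square integral diverges at zero.

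Fix such a $g$, times $0=t_0<t_1<\cdots\uparrow b$, and $\eta>0$. Consider the states $p_\omega z(t_k,u)$ produced by bounded controls supported in $(t_{k-1},t_k)$ with $\|u\|_2\le\eta2^{-k}$. They form a convex set on which every nonzero continuous linear functional is unbounded above. By the Hahn–Banach theorem, this set is dense in $L^2(\omega)$.

We can therefore choose the control on successive intervals so that $\|p_\omega z(t_k,u)-z_b\|\le2^{-k}$ for every $k$. Its total norm is at most $\eta$. ∎

## 5. Examples

In both examples $q=2$.

**Example 5.1.** Let $\Omega=(0,1)$ and $\gamma>0$, and start from $[1/4,3/4]$. At step $k\ge1$, remove an open interval of length $c2^{-k(1+\gamma)}$ from the middle of each of the $2^{k-1}$ remaining intervals. For small $c$, the limit $\omega$ has positive measure, and the intervals left at step $k$ have length comparable to $2^{-k}$. We claim that $\gamma(\omega)=\gamma$.

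Every small ball $B(x,r)$ centred in $\omega$ contains a gap of length at least $c'r^{1+\gamma}$. Hence $\gamma(\omega)\le\gamma$.

Conversely, let $\gamma'<\gamma$. Fix a small $\sigma>0$ and choose $k$ with $2^{-k}\asymp r^{1-\sigma}$. Outside a set of measure $O(2^kr)=o(1)$, the ball $B(x,r)$ lies within one interval of step $k$. In that case
$$
|B(x,r)\setminus\omega|\le Cr^{(1-\sigma)(1+\gamma)}<r^{1+\gamma'} .
$$
Thus $|\omega_r^{\gamma'}|\to0$, which proves the claim.

By Theorem 7, the critical order for absolute steering is $2/(4+\gamma)$. Every value in $(0,1/2)$ occurs. For $\gamma=1$ and $c=1/2$ we obtain a copy of the Smith–Volterra–Cantor set. On it, one actuator reaches every target absolutely if $\alpha<2/5$, and no finite family does so if $\alpha>2/5$.

**Example 5.2.** Suppose that $\omega$ contains a ball, as does the region $[1/4,3/4]$ in Example 5.1 of Ge et al. (2016). Then $\omega$ carries a nonzero test function, which belongs to $X_\alpha$ for every $\alpha\le1/2$. By Theorems 5 and 10, regional exact controllability fails for every order, every finite family of zone actuators, and all three senses of Definition 2.

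If $\alpha<2/(n+4)$, this is the only obstruction to sequential steering on a compact region. Indeed, $1/\alpha-2>n/2$, so the elements of $X_\alpha$ are continuous by the Sobolev embedding. A continuous function that vanishes outside a compact nowhere dense set is zero. By Theorem 10, a generic single actuator then reaches every target sequentially on any given compact region with empty interior.

## 6. Conclusions

With finitely many zone actuators and $L^q$ controls, regional exact controllability of (1) is possible on some region exactly when $\alpha q\le1$, and one actuator is then enough. The effect comes from the singularity of the fractional kernel at the final time. With finite energy it requires a region without interior points, and Theorems 7 and 10 measure the irregularity needed in the absolute and sequential senses.

Three questions remain open. Theorem 7 does not treat $n\ge4$ or the endpoint $\alpha=\alpha_c$. For the intermediate sense (i) of Definition 2, we have sufficient conditions and a necessary one, but no characterization. Finally, we do not know whether $\mathcal O$ can be both bounded and bounded below when $\alpha<1/2$.
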